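# Finite-Battery Bounds on the Blocking Probability of a Balanced Battery Swapping and Charging Station

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Sun, Wu and Tsang modeled a battery swapping and charging station as an exponential queueing network with room for $N$ vehicles, $S$ swapping servers, $C$ chargers and $B$ batteries. They found the limit of its blocking probability as $B\to\infty$. We determine how closely a finite stock approaches this limit when the station is *balanced*, that is, when the arrival rate equals both the total swapping rate and the total charging rate. For all $N\ge S$ and $B\ge S+C-1$, the reciprocal of the blocking probability of a balanced station lies between $M$ and $M+Q(S)+Q(C)+3$. Here $M$ is given by an explicit modular series and $Q(k)\sim\sqrt{\pi k/2}$. The constant $3$ cannot be lowered below $-1$.

Two limit laws follow for balanced stations with $N-S\gg\sqrt S+\sqrt C$ and with spare batteries proportional to parking spaces. First, the blocking probability exceeds its infinite-battery limit by an explicit factor, equal to $1.4059\ldots$ at one spare battery per space. Second, the ratio of battery shortage to blocking converges to Cardy's crossing probability for critical percolation.

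**Keywords:** Battery Swapping and Charging Station, Mixed Queueing Network, Lower Bound, Conformal Mapping, Capacity Planning.

## 1. Introduction

A battery swapping and charging station (BSCS) refuels an electric vehicle (EV) by exchanging its battery and recharging the old one later. Parking spaces absorb fluctuations in arrivals, and spare batteries absorb fluctuations in charging. Both are expensive, so a planner needs to know what a finite supply of each can achieve. The difficulty is that a swap needs an EV and a charged battery at the same time, which couples the two queues.

### 1.1 Prior Work on the Model

Tan et al. [1] describe the BSCS by a mixed queueing network (MQN) with arrival rate $\lambda$, swapping rate $\nu$ and charging rate $\mu$. They show that its blocking probability $\mathbb P_{\rm MQN}$ tends, as $B\to\infty$, to the larger of two lower bounds. One is $1-C\mu/\lambda$. The other is the blocking probability $\mathbb P_{\rm nslb}$ of the $M/M/S/N$ queue. Their theorem gives no estimate for finite $B$. On numerical evidence, their Remark 1 suggests that the limit is nearly reached once $B$ is a little above $C$.

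### 1.2 Contribution and Organization of This Paper

We ask how far this limit theorem can be strengthened into a finite-battery guarantee. Any guarantee for stations that are not overloaded must cover the balanced case $\lambda=S\nu=C\mu$, and we concentrate on that case.

1. **Finite-Battery Bounds.** For balanced stations with $B\ge S+C-1$, we determine $1/\mathbb P_{\rm MQN}$ up to an explicit additive error that does not depend on $N$ or $B$ (Theorem 1). The bounds extend to unequal rates, where we do not claim that they are sharp.
2. **Capacity Planning.** For balanced stations with $N-S\gg\sqrt S+\sqrt C$, we find to first order how many batteries bring the blocking probability within a given factor of $\mathbb P_{\rm nslb}$ (Corollary 1). The spare stock must be proportional to the number of parking spaces.
3. **Battery Shortage.** In the same proportional regime, we show that the share of swapping idleness caused by missing batteries tends to Cardy's formula (Theorem 2).

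Section 2 reviews related work and Section 3 describes the model. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 gives numerical values and Section 8 concludes. Three lemmas are proved in the appendices.

## 2. Literature Review

Three streams of research are relevant.

The first concerns *provisioning and bounds*. Sloothaak et al. [2] obtain square-root provisioning rules for stations with instantaneous swaps. When $S=C=1$, the MQN is a line of three exponential machines with two finite buffers. Such lines have been bounded by product-form modification [3], by decomposition [4] and by error-bound schemes for random walks [5].

The second concerns *diffusion models*, and it contains the closest earlier work. Newell [6] studied the diffusion model of the three-machine line with equal rates by conformal mapping. Harrison, Landau and Shepp [7] found the stationary density of driftless reflected Brownian motion in a planar region. Numerical methods followed in [8, 9], and a process-level limit theorem in [10]. The leading-order constant for $S=C=1$ is therefore implicit in this literature, and we claim no priority for it. To our knowledge, the series for this constant, the additive bounds for the exact multi-server chain, and Theorem 2 are new.

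Our proof inserts the solution of a diffusion Poisson equation into the exact balance equations, as in the generator method [11]. The usual obstacle for reflected diffusions is to bound the derivatives of that solution [12]. Here the derivatives are explicit and have useful signs.

The third concerns *critical percolation*. Smirnov [13] proved Cardy's crossing formula [14], in Carleson's triangular form, using three conjugate harmonic functions. We borrow this triple and use it as the mixed second derivatives of a test function. Links between percolation and obliquely reflected Brownian motion appear in [15, 16]. Modular expressions for crossing probabilities were given by Kleban and Zagier [17] and, on the parallelogram that arises here, by Strouse [18].

## 3. Steady-State Distribution

### 3.1 Assumptions and Notations

We use the Markov chain of [1]. Its state is $(n,b)$, where $n\in\{0,\dots,N\}$ counts EVs and $b\in\{0,\dots,B\}$ counts charged batteries. It makes the step $e_i$ at rate $c_ia_i$, as follows.

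| Event | Step | Capacity | Active fraction |
|---|---|---|---|
| arrival | $e_1=(1,0)$ | $c_1=\lambda$ | $a_1=\mathbf 1\{n<N\}$ |
| charge | $e_2=(0,1)$ | $c_2=C\mu$ | $a_2=\min\{B-b,C\}/C$ |
| swap | $e_3=(-1,-1)$ | $c_3=S\nu$ | $a_3=\min\{n,b,S\}/S$ |

The station is **balanced** if $c_1=c_2=c_3$. In that case we choose the time unit so that $c_i=1$.

Throughout, $N\ge S$ and $B\ge S+C-1$. Put
$$v=N-S+1,\qquad w=B-S-C+2 .$$
Up to small shifts, these are the numbers of parking spaces and of spare batteries. We write the state as $p=(x,y)=(n-S+1,\,b-S+1)$. The idle fractions $u_i=1-a_i$ then satisfy
$$u_1>0\iff x=v,\qquad u_2>0\iff y\ge w,\qquad u_3>0\iff\min\{x,y\}\le0. \tag{1}$$

### 3.2 Balance Equations and Performance Metrics

All expectations are in steady state. With $D_i\phi(p)=\phi(p+e_i)-\phi(p)$, the balance equations read
$$\sum_{i=1}^3c_i\,\mathbb E[a_iD_i\phi]=0\quad\text{for every }\phi. \tag{2}$$
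Write $P=\mathbb P_{\rm MQN}=\Pr(n=N)$, and let $\theta=\lambda(1-P)$ be the throughput. Linear $\phi$ give $\theta=c_i\mathbb E a_i$ for each $i$. In a balanced station, therefore, $\mathbb Eu_i=P$ for each $i$.

We also consider the mean fraction of swapping servers at which an EV is waiting for a battery,
$$\mathbb P_{\rm short}=\mathbb E\big[(\min\{n,S\}-b)^+\big]/S .$$
For $S=1$ this is the quantity $1-\mathbb P_{\rm enough}$ of [1].

Ramanujan's $Q$-function is
$$Q(k)=\sum_{j=1}^k\omega_j(k),\qquad \omega_j(k)=\prod_{i=0}^{j-1}\Big(1-\frac ik\Big).$$
It satisfies $Q(1)=1$ and $Q(k)\sim\sqrt{\pi k/2}$.

**Lemma 1.** *In a balanced station, $\Pr(n=k)$ is nondecreasing in $k\le N$, and both $\Pr(n=k)$ and $\Pr(b=k)$ are at most $P$. Moreover,*
$$\Pr(u_1>0)=P,\qquad\Pr(u_2>0)\le Q(C)P,\qquad\Pr(u_3>0)\le Q(S)P .$$

*Proof.* See Appendix A. ∎

## 4. Finite-Battery Analysis and Capacity Planning

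### 4.1 The Effective Storage

Let
$$\kappa=\frac{2\pi}{\sqrt3},\qquad K=\frac{27\,\Gamma(2/3)^2}{\Gamma(1/3)^4}=0.9612\ldots,$$
and define integers $t_k$ by
$$\sum_{k\ge0}t_kq^k=\Big(\sum_{i,j\in\mathbb Z}q^{i^2+ij+j^2}\Big)\prod_{l\ge1}(1-q^l)^2(1-q^{3l})^2=1+4q-13q^2-q^4+\cdots .$$
The **effective storage** is $M=M(v,w)=v\,m(w/v)$, where
$$m(r)=1-K\sum_{k\ge0}\frac{t_k}{(3k+1)^2}\,e^{-\kappa(k+1/3)r}. \tag{3}$$
Lemma 3 below shows that $M$ is symmetric, and that $m$ is strictly concave and increases from $0$ to $1$. Numerically, $m(1)=0.71128\ldots$

### 4.2 Bounds on the Blocking Probability

**Theorem 1.** *Let $N\ge S$ and $B\ge S+C-1$. In a balanced station,*
$$\frac1{M+Q(S)+Q(C)+3}\ \le\ \mathbb P_{\rm MQN}\ \le\ \frac1M . \tag{4}$$
*The constant $3$ cannot be replaced by one below $-1$. Indeed, for balanced stations with fixed $S,C,B$,*
$$\lim_{N\to\infty}\big(1/\mathbb P_{\rm MQN}-M\big)=Q(S)+Q(C)-1. \tag{5}$$
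*For arbitrary positive rates,*
$$\min_ic_i\cdot\Big(1-\frac1M\Big)\ \le\ \theta\ \le\ \max_ic_i\cdot\Big(1-\frac1{M+Q(S)+Q(C)+3}\Big). \tag{6}$$
*The right-hand side of (6) also bounds the long-run throughput under any policy that rejects EVs or idles servers.*

*Proof.* See Section 5. ∎

By (6), $\mathbb P_{\rm MQN}\le1/M$ whenever $\lambda\le\min\{S\nu,C\mu\}$. Thus (4) also encloses the worst blocking probability over all rates that do not overload the station.

### 4.3 The Number of Batteries Required

A balanced station is in the swapping-limiting mode of [1]. Its infinite-battery blocking probability is therefore $\mathbb P_{\rm nslb}$, which by the $M/M/S/N$ formula equals $1/(v+Q(S))$.

**Corollary 1.** *Consider balanced stations with $(\sqrt S+\sqrt C)/v\to0$. Uniformly in $B\ge S+C-1$,*
$$\mathbb P_{\rm nslb}/\mathbb P_{\rm MQN}=m(w/v)+o(1).$$
*For fixed $\varepsilon>0$, the least such $B$ with $\mathbb P_{\rm MQN}\le(1+\varepsilon)\mathbb P_{\rm nslb}$ is $S+C+(r_\varepsilon+o(1))v$, where $m(r_\varepsilon)=1/(1+\varepsilon)$. As $\varepsilon\to0$,*
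$$r_\varepsilon=\frac{3\sqrt3}{2\pi}\ln\frac K\varepsilon+o(1).$$

*Proof.* The first claim follows from (4), since $Q(S)+Q(C)=o(v)$. The second holds because $m$ is continuous and strictly increasing. The third comes from the leading term of (3). ∎

**Remark 1.** No rule that chooses $B$ from $S$ and $C$ alone makes the limit in [1] uniformly accurate in relative terms, because $m(0+)=0$. Even a generous stock leaves a gap. For balanced stations with $S=2$, $C=N$ and $B=2C$, the ratio $\mathbb P_{\rm MQN}/\mathbb P_{\rm nslb}$ tends to $1/m(1)=1.4059\ldots$

### 4.4 Battery Shortage and Cardy's Formula

Let $f={}_2F_1(\tfrac13,\tfrac23;1;\cdot)$ and
$$\beta(s)=\frac1{{\rm Beta}(\frac13,\frac13)}\int_0^s\big(t(1-t)\big)^{-2/3}dt .$$
For $r>0$ put $\operatorname{cr}(r)=\beta(\eta)$, where $\eta\in(0,1)$ is the unique solution of $f(1-\eta)/f(\eta)=r$.

**Theorem 2.** *For balanced stations with $(\sqrt S+\sqrt C)/v\to0$ and $w/v\to r\in(0,\infty)$,*
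$$\mathbb P_{\rm short}/\mathbb P_{\rm MQN}\to\operatorname{cr}(r).$$

*Proof.* See Section 6. ∎

**Remark 2.** Color the cells of a $v\times w$ Hex board black or white by fair coin tosses. By Smirnov's theorem [13], $\operatorname{cr}(r)$ is the limiting probability that a black path joins the two sides of length $v$; see also [18]. Our proofs do not use this fact.

## 5. Proof of Theorem 1

Step 1 maps the core of the state space onto a triangle. Step 2 builds a test function from this map, and Step 3 extends it to the whole plane. Step 4 inserts it into the balance equations.

### 5.1 Step 1: A Conformal Map onto a Triangle

In this step $v$ and $w$ may be any positive reals. Identify $(x,y)$ with $z=x+\tau y$, where $\tau=e^{2\pi\mathrm i/3}$. Then $e_j=\tau^{j-1}$, and $R=[0,v]\times[0,w]$ is a parallelogram with angle $2\pi/3$ at the origin. Write $\partial_j$ for the derivative in direction $e_j$, so that $\partial_1+\partial_2+\partial_3=0$. Divide the boundary of $R$ into
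$$R_1=\{x=v\},\qquad R_2=\{y=w\},\qquad R_3=\{x=0\}\cup\{y=0\}.$$

By the Schwarz–Christoffel theorem, there are $\alpha,A,A'>0$ for which the maps
$$z=A\int_0^\zeta t^{-1/3}J(t)\,dt,\qquad\Psi=A'\int_0^\zeta t^{-2/3}J(t)\,dt,\qquad J(t)=(1-t)^{-2/3}\Big(1+\frac t\alpha\Big)^{-2/3},$$
have the following properties. The first takes the upper half-plane onto $R$ and sends $0,1,\infty,-\alpha$ to $(0,0),(v,0),(v,w),(0,w)$. The second takes it onto a unit equilateral triangle and sends $0,1,-\alpha$ to the vertices $0,1,e^{\pi\mathrm i/3}$.

Regard $\Psi$ as a function of $z\in R$. Let $H_1,H_2,H_3$ be its barycentric coordinates:
$$\Psi=H_1+e^{\pi\mathrm i/3}H_2,\qquad H_1+H_2+H_3=1 .$$
They are continuous and nonnegative on $R$, and
$$H_1=0\text{ on }\{x=0\},\qquad H_2=0\text{ on }\{y=0\},\qquad H_3=0\text{ on }R_1\cup R_2. \tag{7}$$
Explicitly, $H_i=\frac2{\sqrt3}\operatorname{Re}(e^{\pi\mathrm i/6}\tau^{1-i}\Psi)+\mathbf 1\{i=3\}$. Hence $\partial_jH_i=\operatorname{Re}(\tau^{j-i}F)$, where
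$$F=\frac2{\sqrt3}e^{\pi\mathrm i/6}\frac{d\Psi}{dz}=\frac{2A'}{\sqrt3A}\,e^{\pi\mathrm i/6}\zeta^{-1/3}.$$
Since $|\arg F|\le\pi/6$, in the interior of $R$ we have
$$\partial_1H_1=\partial_2H_2=\partial_3H_3=:\rho\ge0,\qquad\partial_jH_i\le0\quad(j\ne i). \tag{8}$$
By continuity, $H_i$ is nondecreasing on all of $R$ in the directions $e_i$ and $-e_j$ for $j\ne i$.

**Lemma 2.** *In the interior of $R$, $\rho\le1.6/\sqrt{vx}$ if $\alpha\ge1$, and $\rho\le1.6/\sqrt{wy}$ if $\alpha\le1$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *We have $H_1(v,w)=\operatorname{cr}(w/v)$ and $\int_0^vH_2(x,w)\,dx=M(v,w)=M(w,v)$. The function $m$ is a strictly concave increasing bijection from $(0,\infty)$ onto $(0,1)$.*

*Proof.* See Appendix C. ∎

### 5.2 Step 2: The Test Function on the Parallelogram

For $\{i,j,k\}=\{1,2,3\}$, define $g_i\in C^1(R)$ by
$$\partial_jg_i=H_k,\qquad\partial_kg_i=H_j,\qquad\text{so that}\qquad\partial_ig_i=H_i-1. \tag{9}$$
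The first two equations are compatible because $\partial_kH_k=\partial_jH_j$. Fix the constants by $g_1(v,w)=g_2(v,w)=g_3(0,0)=0$.

By (7), the derivative of $g_i$ along $R_i$ vanishes, so $g_i=0$ on $R_i$. A ray in direction $e_i$ leaves $R$ through $R_i$, and $g_i$ is nonincreasing along it. Hence $g_i\ge0$.

By (9), the sum $g_1+g_2+g_3$ has zero gradient. Evaluating it at $(v,w)$ and using Lemma 3 gives
$$g_1+g_2+g_3=\int_0^vH_2(x,w)\,dx=M. \tag{10}$$

Finally, $\partial_2g_1=H_3=\partial_1g_2$. So there is $h\in C^1(R)$ with $\partial_1h=g_1$ and $\partial_2h=g_2$. By (10), $\partial_3h=g_3-M$.

### 5.3 Step 3: Extension to the Plane

With several servers, the chain also visits states outside $R$. For $p=(x,y)\in\mathbb R^2$ put
$$\ell_3=\max\{0,-x,-y\},\qquad\ell_1=(x+\ell_3-v)^+,\qquad\ell_2=(y+\ell_3-w)^+,$$
$$\Pi p=p-\sum_j\ell_je_j=\big(\min\{x+\ell_3,v\},\ \min\{y+\ell_3,w\}\big). \tag{11}$$
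Then $\Pi p\in R$, and $\ell_j>0$ implies $\Pi p\in R_j$. Define
$$\hat h(p)=h(\Pi p)-M\ell_3(p),\qquad G_i(p)=\int_0^1g_i\big(\Pi(p+te_i)\big)\,dt,\qquad\Lambda=M-\sum_iG_i .$$

**Lemma 4.** *At every state $p$:*

(a) *$D_i\hat h=G_i-M\mathbf 1\{i=3\}$.*

(b) *$0\le\Lambda\le1$.*

(c) *$G_i\ge0$, and $G_i=0$ if $u_i>0$.*

(d) *If $u_1=u_2=u_3=0$, then $\Lambda\ge1-1/\sqrt{vx}$ when $\alpha\ge1$, and $\Lambda\ge1-1/\sqrt{wy}$ when $\alpha\le1$.*

*Proof.* Fix $i$ and let $\xi(t)=\Pi(p+te_i)$. This path and the functions $\ell_j(p+te_i)$ are continuous and piecewise linear in $t$.

(a) On each open linear piece, $\dot\xi=e_i-\sum_j\dot\ell_je_j$. If $\dot\ell_j\ne0$ on a piece, then $\ell_j>0$ there, and so $g_j(\xi)=0$. Therefore
$$\frac d{dt}h(\xi)=g_i(\xi)-M\mathbf 1\{i=3\}+M\dot\ell_3 .$$
Integrating over $[0,1]$ gives (a).

(b) We first check that $\dot\xi$ is $0$, $e_i$, or $-e_j$ for some $j\ne i$.

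- Let $i=1$. If $\ell_3$ is constant on a piece, then $\dot\xi\in\{e_1,0\}$. Otherwise $\ell_3$ is minus the first coordinate, and $\dot\xi\in\{-e_2,0\}$. The case $i=2$ is symmetric.
- Let $i=3$. If $\ell_3>0$, then $\dot\xi=0$. Otherwise $\dot\xi\in\{e_3,-e_1,-e_2,0\}$.

It follows from (8) that $H_i(\xi(t))$ is nondecreasing. By (9), the quantity $\delta_i(t)=-\frac d{dt}g_i(\xi(t))$ equals $0$, or $1-H_i(\xi)$, or $H_k(\xi)$ for some $k\ne i$. In every case
$$0\le\delta_i(t)\le1-H_i(\Pi p).$$
By (10),
$$\Lambda=\sum_i\int_0^1(1-t)\,\delta_i(t)\,dt. \tag{12}$$
This lies between $0$ and $\frac12\sum_i\big(1-H_i(\Pi p)\big)=1$.

(c) The function $g_i(\xi(t))$ is nonnegative and nonincreasing. If $u_i>0$, then (1) and (11) give $\Pi p\in R_i$, so this function starts at zero.

(d) Here $1\le x\le v-1$ and $1\le y\le w-1$. Hence $\xi(t)=p+te_i$ and
$$\delta_i(t)=1-H_i(p)-\int_0^t\rho(p+se_i)\,ds .$$
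Substituting in (12),
$$\Lambda=1-\sum_i\int_0^1\frac{(1-s)^2}2\,\rho(p+se_i)\,ds .$$
The first coordinate of $p+se_i$ is at least $(1-s)x$. If $\alpha\ge1$, Lemma 2 therefore bounds each of the three integrals by $0.32/\sqrt{vx}$. The case $\alpha\le1$ is symmetric. ∎

### 5.4 Step 4: Bounds on the Blocking Probability

Apply (2) to $\hat h$. Lemma 4(c) gives $a_iG_i=G_i$, so Lemma 4(a) yields the exact identity
$$M\theta=\sum_ic_i\,\mathbb EG_i. \tag{13}$$
Since $G_i\ge0$ and $\sum_iG_i\ge M-1$, the left inequality of (6) follows.

*Proof of (4).* In a balanced station, (13) becomes
$$MP=\mathbb E\Lambda .$$
Lemma 4(b) gives $MP\le1$. For the other direction, suppose that $\alpha\ge1$. Use Lemma 4(d) where all $u_i$ vanish, and $\Lambda\ge0$ elsewhere. By Lemma 1,
$$MP\ \ge\ 1-\sum_i\Pr(u_i>0)-\sum_{k=1}^{v-1}\frac{\Pr(x=k)}{\sqrt{vk}}\ \ge\ 1-\big(1+Q(S)+Q(C)\big)P-2P .$$
If $\alpha\le1$, argue in the same way with $y$ and $w$. This proves (4).

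*Proof of the right inequality of (6).* Let $c=\max_ic_i$. Compare the given station, controlled or not, with a balanced station of capacity $c$ started in the same state. Drive both by three independent Poisson clocks of rate $c$ with independent uniform marks. At a ring of clock $i$, a station makes the step $e_i$ if the mark is below its current rate for that step divided by $c$. This threshold is at most $a_i$ in the given station and equals $a_i$ in the balanced one.

Let $X_i$ and $X_i^*$ count the steps $e_i$ in the given and the balanced station. We claim that $X\le X^*$ coordinatewise at all times. Suppose this holds just before a ring of clock $i$. It can fail afterwards only if $X_i=X_i^*$. In that case $n\ge n^*$ if $i=1$, $b\ge b^*$ if $i=2$, and $(n,b)\le(n^*,b^*)$ if $i=3$. Each of these gives $a_i\le a_i^*$, so the balanced station steps whenever the given one does.

Hence the throughput is at most that of the balanced station, to which (4) applies.

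*Proof of (5).* By Lemma 1, $\Pr(n<S)\le S/(N+1)\to0$. Flow balance between the levels of $b$ then shows that the law of $b$ tends to the stationary law of the birth–death chain with birth rates $a_2$ and death rates $\min\{b,S\}/S$.

The stationary weights of that chain are $\omega_j(S)$ at $b=S-j$, $\omega_j(C)$ at $b=B-C+j$, and $1$ at the $w-1$ remaining states. Since $\frac jC\omega_j(C)=\omega_j(C)-\omega_{j+1}(C)$ sums to $1$,
$$P=\mathbb Eu_2\to\frac1{w-1+Q(S)+Q(C)} .$$
Also $M=w\,m(v/w)\to w$. This proves (5) and completes the proof of Theorem 1. ∎

## 6. Proof of Theorem 2

By Theorem 1, $P$ is of exact order $1/v$. By (1) and Lemma 1,
$$\Pr(p\notin R)\le\big(Q(S)+Q(C)\big)P=o(1). \tag{14}$$
The balance equations (2) take the form
$$\sum_i\mathbb E[u_iD_i\phi]=\mathbb E\Big[\sum_iD_i\phi\Big]. \tag{15}$$
Let $\chi_i$ be the law of $z/v$ under the probability weight $u_i/P$. We show that these three laws are tight and then identify their limits.

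### 6.1 Step 1: Tightness

Fix a small $\epsilon>0$ and put $t=\epsilon v$. Define $\ell_1',\ell_2',\ell_3'$ as in (11), but for the smaller set $[2t,v-2t]\times[2t,w-2t]$. Let $\ell$ be their sum. It is Lipschitz with an absolute constant, vanishes on that set, and is at least the distance to it. If $\ell_i'(p)>0$, then $\ell(p+e_i)=\ell(p)+1$.

Choose an absolute constant $L$ such that $\ell\le Lt$ on $[-2t,v+2t]\times[-2t,w+2t]$. Let $\phi$ be the convolution of $(\ell-Lt)^+$ with a fixed smooth probability density rescaled to have support in $[-t,t]^2$. For large $v$, this function has three properties.

- On $R$, each $D_i\phi$ vanishes.
- Everywhere, $\sum_iD_i\phi=O(1/t)$. This holds because $\sum_ie_i=0$ and the second derivatives of $\phi$ are $O(1/t)$.
- If $u_i(p)>0$, then $\ell_i'>0$ on $p+[-t,t]^2$, by (1). Hence $D_i\phi(p)\ge0$. Moreover $D_i\phi(p)=1$ if also $\operatorname{dist}(p,R)\ge L't$, for an absolute constant $L'$.

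Now (14) and (15) give
$$\sum_i\mathbb E\big[u_i;\ \operatorname{dist}(p,R)\ge L'\epsilon v\big]=o(1/v)=o(P).$$
So the $\chi_i$ are tight. Pass to a subsequence along which each $\chi_i$ converges to some $\bar\chi_i$. Since $\epsilon$ is arbitrary, (1) shows that $\bar\chi_i$ is a probability measure on the boundary part $\bar R_i$ of $\bar R=[0,1]\times[0,r]$.

### 6.2 Step 2: Identification of the Limit

Fix $k\ge0$. Let $\psi$ be smooth, compactly supported, and equal to $z^{k+1}/(k+1)$ near $\bar R$. Take $\phi(p)=\psi(z/v)$ in (15). Taylor's formula gives
$$\sum_iD_i\phi=\tfrac34v^{-2}(\Delta\psi)(z/v)+O(v^{-3}).$$
The Laplacian vanishes near $\bar R$, so by (14) the right side of (15) is $o(v^{-2})$. The left side is $\frac Pv\big(\sum_i\int\partial_i\psi\,d\chi_i+O(1/v)\big)$. Thus the complex measure $\sigma=\sum_ie_i\bar\chi_i$ satisfies
$$\int z^k\,d\sigma=0\qquad(k\ge0).$$

We use two classical results [19, Theorems 20.5 and 17.13]. By Mergelyan's theorem, a function continuous on $\bar R$ and holomorphic inside is a uniform limit of polynomials. By the theorem of F. and M. Riesz, a measure on the circle whose negative Fourier coefficients vanish is absolutely continuous.

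By the first result, $\sigma$ annihilates all nonnegative powers of a Riemann map from $\bar R$ to the unit disc. By the second, the image of $\sigma$ on the circle is absolutely continuous, so $\sigma$ has no atoms. At most two of the $\bar R_i$ meet at any point, and any two of the $e_i$ are linearly independent over $\mathbb R$. Hence no $\bar\chi_i$ has atoms.

Let $\Phi$ be a primitive of $\sigma$ along the boundary, taken counterclockwise. It is continuous and single-valued. Transferred to the circle, it has vanishing negative Fourier coefficients, by integration by parts. It therefore extends holomorphically into $\bar R$.

Along $\bar R_3,\bar R_1,\bar R_2$, the function $\Phi$ moves monotonically through unit segments in the directions $e_3,e_1,e_2$. It thus winds once around a unit equilateral triangle. By the argument principle, $\Phi$ maps $\bar R$ conformally onto this triangle, and it sends $(0,r),(1,0),(1,r)$ to the vertices.

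Let $\Psi$ be the map of Section 5.1 for $\bar R$. Then $z\mapsto\Psi(1+\tau r-z)$ also sends these three corners to the vertices of a unit equilateral triangle. So it differs from $\Phi$ by a rigid motion. By Lemma 3,
$$\bar\chi_3\{y=0\}=|\Phi(1)-\Phi(0)|=|\Psi(\tau r)-\Psi(1+\tau r)|=H_1(1,r)=\operatorname{cr}(r).$$

Finally,
$$u_3\mathbf 1\{x>0\}\ \le\ (\min\{n,S\}-b)^+/S\ \le\ u_3\mathbf 1\{y\le0\}.$$
The open set $\{x>0\}$ and the closed set $\{y\le0\}$ both have $\bar\chi_3$-measure $\operatorname{cr}(r)$. The portmanteau theorem gives $\mathbb P_{\rm short}/P\to\operatorname{cr}(r)$ along the subsequence. The limit does not depend on the subsequence, so Theorem 2 follows. ∎

## 7. Numerical Evaluations

The first table gives the limits in Corollary 1 and Theorem 2.

| Spare batteries per parking space, $r$ | 1/4 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\mathbb P_{\rm MQN}/\mathbb P_{\rm nslb}\to1/m(r)$ | 4.031 | 2.187 | 1.406 | 1.094 | 1.008 |
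| $\mathbb P_{\rm short}/\mathbb P_{\rm MQN}\to\operatorname{cr}(r)$ | 0.987 | 0.849 | 0.500 | 0.151 | 0.013 |

The second table compares $M$ with exact solutions of the balance equations for balanced stations with $S=C=1$. Theorem 1 places the last column in $[0,5]$ for all $N$ and $B$.

| $N=B$ | $\mathbb P_{\rm MQN}$ | $M$ | $1/\mathbb P_{\rm MQN}-M$ |
|---|---|---|---|
| 1 | 3/5 | 0.711 | 0.955 |
| 2 | 19/45 | 1.423 | 0.946 |
| 3 | 313/963 | 2.134 | 0.943 |

## 8. Conclusions

In a balanced BSCS, parking spaces and spare batteries combine into one explicit effective storage $M$. It determines the reciprocal of the blocking probability up to an additive $O(\sqrt S+\sqrt C)$. In large stations, the infinite-battery bound of [1] is approached only when spare batteries far outnumber parking spaces. Sharp formulas for unequal rates and for non-exponential service times are not obtained here.

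## Appendix A. Proof of Lemma 1

Flow balance between the levels of $n$ gives, for $k<N$,
$$\Pr(n=k)=\mathbb E[a_3;n=k+1]\le\Pr(n=k+1).$$
Hence $\Pr(n=k)\le\Pr(n=N)=P$.

Flow balance for $b$ gives $\mathbb E[a_3;b=k]=\mathbb E[a_2;b=k-1]$. Therefore
$$\Pr(b=k)-\Pr(b=k-1)\le\mathbb E[u_3;b=k].$$
Summing from level $0$ yields $\Pr(b=k)\le\mathbb Eu_3=P$.

Now let $(k,d)$ be $(S,Su_3)$ or $(C,Cu_2)$. In both cases $d$ is an integer that changes by at most one at each step, and $\mathbb Ed=kP$. When $d=j\ge1$, it increases at rate $1-j/k$. It always decreases at rate at most $1$. For $d=Su_3$, this is because at most one of the steps $e_1,e_2$ can raise $\min\{n,b\}$.

Flow balance thus gives $\Pr(d=j+1)\ge(1-j/k)\Pr(d=j)$. So $\Pr(d=j)/\omega_j(k)$ is nondecreasing on $1\le j\le k$. By Chebyshev's sum inequality with weights $\omega_j(k)$,
$$P=\sum_{j=1}^k\frac jk\Pr(d=j)\ \ge\ \Pr(d\ge1)\,\frac{\sum_j(j/k)\,\omega_j(k)}{\sum_j\omega_j(k)}=\frac{\Pr(d\ge1)}{Q(k)}.\qquad∎$$

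## Appendix B. Proof of Lemma 2

Exchanging $x$ and $y$ replaces $\alpha$ by $1/\alpha$, exchanges $H_1$ and $H_2$, and preserves $\rho$. We may therefore assume $\alpha\ge1$.

We have $v=A\int_0^1t^{-1/3}J\,dt$ and $1=A'\int_0^1t^{-2/3}J\,dt$. Since ${\rm Beta}(\frac23,\frac13)=\kappa$, it follows that
$$A'/A\le1/v,\qquad A\kappa\le2^{2/3}v .$$

For $|t|\le1$, both $|1-t|$ and $|1+t/\alpha|$ are at least $1-|t|$. One of them is at least $1$, depending on the sign of $\operatorname{Re}t$. Thus $|J(t)|\le(1-|t|)^{-2/3}$. For $|\zeta|\le1$, radial integration gives
$$\tfrac{\sqrt3}2x\ \le\ |z|\ \le\ A\int_0^{|\zeta|}s^{-1/3}(1-s)^{-2/3}ds\ \le\ A\kappa|\zeta|^{2/3}\ \le\ 2^{2/3}v|\zeta|^{2/3}.$$
So $|\zeta|^{-1/3}\le1.36\sqrt{v/x}$. This also holds for $|\zeta|>1$, since $x\le v$. Therefore
$$\rho\le|F|\le\frac2{\sqrt3\,v}\cdot1.36\sqrt{\frac vx}\le\frac{1.6}{\sqrt{vx}}.\qquad∎$$

## Appendix C. Proof of Lemma 3

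**First, we reduce to real integrals.** Put $\eta=1/(1+\alpha)$ and substitute $\zeta=\alpha\eta/(s-\eta)$. The sides $R_2$ and $R_1$ correspond to $s\in[0,\eta]$ and $s\in[\eta,1]$. On them,
$$|d\Psi|=d\beta(s),\qquad|dz|={\rm const}\cdot|s-\eta|^{-1/3}\,d\beta(s).$$
In particular $H_1=1-H_2=\beta(s)$ there. Let
$$\phi_0(s)=\big(s(1-s)\big)^{-2/3},\qquad\mathcal I\phi(\eta)=\int_0^\eta\phi(s)(\eta-s)^{-1/3}ds .$$
Euler's integral gives $\mathcal I\phi_0=\kappa f$. Comparing the lengths of the two sides gives
$$r:=w/v=f(1-\eta)/f(\eta).$$
Hence $H_1(v,w)=\beta(\eta)=\operatorname{cr}(r)$. We also obtain
$$U:=1-\frac1v\int_0^vH_2(x,w)\,dx=\frac{\mathcal I(\beta\phi_0)(\eta)}{\kappa f(\eta)},\qquad0<U\le\beta(\eta).$$
We must show that $U=1-m(r)$.

**Second, we derive a differential equation.** Define
$$\mathcal LY=\big(\eta(1-\eta)Y'\big)'-\tfrac29Y,\qquad T\phi=s(1-s)\phi'+\tfrac23(1-2s)\phi .$$
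For $\phi=s^a$ with $a>-1$, both $\mathcal L\mathcal I\phi$ and $(\mathcal IT\phi)'$ equal
$${\rm Beta}(a+1,\tfrac23)\Big[(a+\tfrac23)^2\eta^{a-1/3}-(a+1)(a+\tfrac43)\eta^{a+2/3}\Big].$$
The function $\beta\phi_0$ is $s^{-1/3}$ times a power series that converges for $|s|<1$. So $\mathcal L\mathcal I\phi=(\mathcal IT\phi)'$ also holds for $\phi=\beta\phi_0$.

Since $T\phi_0=0$, we have $T(\beta\phi_0)=(s(1-s))^{-1/3}/{\rm Beta}(\frac13,\frac13)$. Expanding $(1-s)^{-1/3}$ and integrating term by term,
$$\mathcal L\mathcal I(\beta\phi_0)=\sum_{k\ge0}\frac{(\frac13)_k}{k!}\,\frac{(k+\frac13)\,{\rm Beta}(k+\frac23,\frac23)}{{\rm Beta}(\frac13,\frac13)}\,\eta^{k-2/3}=\frac{\Gamma(\frac23)^3}{\Gamma(\frac13)^3}\big(\eta(1-\eta)\big)^{-2/3}. \tag{16}$$
The constant on the right is $\kappa K/27$, because $\kappa=\Gamma(\frac13)\Gamma(\frac23)$.

**Finally, we integrate in $r$.** We use the inversion formulas of Ramanujan's cubic theory [20]. For $q=\exp\big(-\kappa f(1-\eta)/f(\eta)\big)=e^{-\kappa r}$, they state that
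$$f(\eta)=\sum_{i,j\in\mathbb Z}q^{i^2+ij+j^2},\qquad(1-\eta)^{1/3}f(\eta)=\prod_{l\ge1}\frac{(1-q^l)^3}{1-q^{3l}},\qquad\eta^{1/3}f(\eta)=3q^{1/3}\prod_{l\ge1}\frac{(1-q^{3l})^3}{1-q^l}.$$

Both $f(\eta)$ and $f(1-\eta)$ solve $\mathcal LY=0$. By the Wronskian identity, $\eta(1-\eta)f^2\,dr/d\eta$ is constant. The constant is $-1/\kappa$, since $\eta\sim27e^{-\kappa r}$ as $\eta\to0$.

We also have $f\,\mathcal L(Uf)=\big(\eta(1-\eta)f^2\,dU/d\eta\big)'$. Combining these facts with (16) and the three inversion formulas,
$$\frac{d^2U}{dr^2}=\kappa^2\eta(1-\eta)f^3\,\mathcal L(Uf)=\frac{\kappa^2K}{27}\big(\eta(1-\eta)\big)^{1/3}f^3=\frac{\kappa^2K}9\sum_{k\ge0}t_ke^{-\kappa(k+1/3)r}. \tag{17}$$
Integrate twice. Both constants of integration vanish, because $U\le\beta(\eta)\to0$ as $r\to\infty$. The result is $U=1-m(r)$, as required.

By (7) and (8),
$$\int_0^vH_2(x,w)\,dx=\iint_R\rho\,dx\,dy=\int_0^wH_1(v,y)\,dy .$$
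Hence $M(v,w)=M(w,v)$, that is, $m(r)=r\,m(1/r)$. In particular $m(0+)=0$. By (17), $m''<0$. A strictly concave function that tends to $1$ at infinity is strictly increasing. ∎

## References

[1] X. Tan, B. Sun, Y. Wu, D. H. K. Tsang, Asymptotic performance evaluation of battery swapping and charging station for electric vehicles, arXiv:1707.07175.

[2] F. Sloothaak, J. Cruise, S. Shneer, M. Vlasiou, B. Zwart, Complete resource pooling of a load balancing policy for a network of battery swapping stations, arXiv:1902.04392.

[3] N. M. van Dijk, B. F. Lamond, Simple bounds for finite single-server exponential tandem queues, *Oper. Res.* 36 (1988).

[4] J. G. Shanthikumar, M. A. Jafari, Bounding the performance of tandem queues with finite buffer spaces, *Ann. Oper. Res.* 48 (1994).

[5] Y. Chen, X. Bai, R. J. Boucherie, J. Goseling, Performance measures for the two-node queue with finite buffers, arXiv:1502.07872.

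[6] G. F. Newell, *Approximate Behavior of Tandem Queues*, Springer, 1979.

[7] J. M. Harrison, H. J. Landau, L. A. Shepp, The stationary distribution of reflected Brownian motion in a planar region, *Ann. Probab.* 13 (1985).

[8] L. N. Trefethen, R. J. Williams, Conformal mapping solution of Laplace's equation on a polygon with oblique derivative boundary conditions, *J. Comput. Appl. Math.* 14 (1986).

[9] J. G. Dai, J. M. Harrison, Steady-state analysis of RBM in a rectangle: numerical methods and a queueing application, *Ann. Appl. Probab.* 1 (1991).

[10] J. G. Dai, W. Dai, A heavy traffic limit theorem for a class of open queueing networks with finite buffers, *Queueing Syst.* 32 (1999).

[11] I. Gurvich, Diffusion models and steady-state approximations for exponentially ergodic Markovian queues, *Ann. Appl. Probab.* 24 (2014).

[12] A. Braverman, Z. Scully, Diffusion approximation error for queueing systems with general primitives, arXiv:2407.12716.

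[13] S. Smirnov, Critical percolation in the plane: conformal invariance, Cardy's formula, scaling limits, *C. R. Acad. Sci. Paris* 333 (2001).

[14] J. L. Cardy, Critical percolation in finite geometries, *J. Phys. A* 25 (1992).

[15] G. Lawler, O. Schramm, W. Werner, Conformal restriction: the chordal case, arXiv:math/0209343.

[16] J. Dubédat, Reflected planar Brownian motions, intertwining relations and crossing probabilities, arXiv:math/0302250.

[17] P. Kleban, D. Zagier, Crossing probabilities and modular forms, arXiv:math-ph/0209023.

[18] C. R. Strouse, Analogue of Cardy's formula on the 60-degree parallelogram: a modular approach, arXiv:2608.29425.

[19] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

[20] B. C. Berndt, S. Bhargava, F. G. Garvan, Ramanujan's theories of elliptic functions to alternative bases, *Trans. Amer. Math. Soc.* 347 (1995).
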